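# Dimension reduction with missing observations: a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a subspace must be if it is learned from incomplete vectors and is to fit the complete vectors nearly as well as their top $k$ principal components. When each variable is observed with probability at least $\delta$, the critical dimension is $\lfloor k/\delta\rfloor$. From this dimension on, a polynomial-time procedure satisfies an oracle inequality with an exponentially small remainder. It needs no incoherence, no eigengap and no structure in the missingness pattern, and its error does not depend on the ambient dimension. Below the threshold, for independently missing entries and subexponential sample sizes, the minimax error of a $d$-dimensional subspace is of order $k/(\delta\sqrt{dn})$, even for Gaussian data of rank $k$. For every missingness mechanism, we also find the sample size at which exponential decay begins, up to a factor $\mathrm{poly}(d)\log p$.

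## 1. Introduction

Consider $n$ independent copies $X_1,\dots,X_n$ of a centered random vector $X\in\mathbb R^p$ with covariance matrix $\Sigma$. For each $i$ we see only a set $S_i\subset[p]$, called the mask, and the vector
$$Y_i=D_{S_i}X_i,$$
where $D_S$ is the projection onto the coordinates in $S$. The masks are always independent of $X_1,\dots,X_n$. In the *Bernoulli model*, each entry is observed independently with probability $\delta$.

For the Bernoulli model, Lounici [15] studied the unbiased estimator
$$\tilde\Sigma_n=\frac1n\sum_{i=1}^n\Big(\delta^{-2}Y_iY_i^\top+(\delta^{-1}-\delta^{-2})\,\mathrm{diag}(Y_iY_i^\top)\Big)$$
and a nuclear norm penalized version of it. He showed that missing entries multiply the required sample size by $\delta^{-2}$. Unlike results on matrix completion, his bounds assume nothing about the eigenvectors of $\Sigma$.

One motivation of [15] is dimension reduction. For this task, the natural loss of a subspace $L$ is its reconstruction error
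$$\mathcal R(L)=\mathbb E\,\mathrm{dist}(X,L)^2=\mathrm{tr}(P_L^\perp\Sigma).$$
The benchmark is $\mathcal R_k=\min_{\dim L\le k}\mathcal R(L)$. Under a fourth moment condition, the top $k$ eigenvectors of $\tilde\Sigma_n$ span a subspace $\hat L$ with
$$\mathbb E\,\mathcal R(\hat L)\le \mathcal R_k+C\,\mathrm{tr}(\Sigma)\sqrt{\frac{k}{\delta^2n}}.\tag{1.1}$$
When $\Sigma$ is close to rank $k$, the remainder in (1.1) dominates the oracle term. This does not happen with complete data: $k$ Gaussian observations determine the range of a rank $k$ covariance matrix exactly.

In applications it is usually acceptable to keep $d>k$ dimensions. This suggests the question of the present paper: *can extra dimensions pay for missing observations, and how many are needed?*

The answer is a threshold at $d=k/\delta$. Let $\mathcal M_n$ be the minimax value of $\mathbb E\,\mathcal R(\hat L)/\mathrm{tr}(\Sigma)$, over estimators with $\dim\hat L\le d$ and Gaussian distributions of rank at most $k$. Fix $\eta\in(0,1)$. In the Bernoulli model with $p\ge 2d$, we prove
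$$
\begin{aligned}
\mathcal M_n&\asymp 1\wedge\frac{k}{\delta\sqrt{dn}}&&\text{if } k\le d\le(1-\eta)k/\delta\ \text{ and }\ n\le c\,e^{ck},\\
\mathcal M_n&\le C e^{-c\delta n/k}&&\text{if } d\ge(1+\eta)k/\delta,
\end{aligned}\tag{1.2}
$$
with constants depending only on $\eta$. So one of the two factors $\delta^{-1}$ in the sample size can be traded for a factor $\delta^{-1}$ in the dimension. At that point the rate changes from $n^{-1/2}$ to exponential.

The second line of (1.2) follows from an oracle inequality that holds for every $\Sigma$ and every pattern in which each variable is seen $\delta n$ times. Under such a pattern, $\Sigma$ need not even be identifiable.

The closest earlier work is by Gonen, Rosenbaum, Eldar and Shalev-Shwartz [10]. They proved (1.1) for bounded vectors and showed that it is optimal when $d=k$, using distributions of rank $2k$. The covariance bounds of [15] were sharpened in [14, 1], and necessarily remain of order $n^{-1/2}$.

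Exact or geometrically accurate recovery is known in matrix completion and in PCA with missing entries, under incoherence conditions [5, 2, 20, 4] or with sampling adapted to the leverage scores [6]. Without incoherence, Kelner, Li, Liu, Sidford and Tian [13] complete 99% of the rows and columns of a low-rank matrix from uniformly sampled entries. A related guarantee with additive error appears in [12]. Our loss counts all variables, and our upper bound allows arbitrary masks.

Allowing a larger rank is a familiar device, both for complete data [11] and for fitting the unmasked entries of a matrix [16]. The role of columns with $k+1$ observed entries in identifying a subspace is studied in [17]. To our knowledge, the threshold and the rates above are new.

The value $k/\delta$ comes from a trace computation. If a subspace $L$ of dimension $k$ fits the observed entries, the residual on a mask $S$ is given by the matrix $D_S-P_{D_SL}$. The average of these matrices is $\delta I$ minus a positive semidefinite matrix of trace at most $k$. Hence at most $k/\delta$ directions are invisible to the residuals. The difficulty is to find such a fit without incoherence. We use an iteration on precision matrices, in which one potential controls the residuals and another controls the trace.

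Section 2 collects notation and standard facts. Section 3 gives the procedure and the upper bounds, Section 4 gives the lower bounds, and Section 5 contains the proofs.

## 2. Tools and definitions

Throughout, $1\le k\le d<p$. We write $|\cdot|_2$ for the Euclidean norm, $\|\cdot\|_2$ for the Frobenius norm and $\|\cdot\|_\infty$ for the spectral norm. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and eigenvalues of symmetric matrices are $\lambda_1\le\lambda_2\le\cdots$. Unless stated otherwise, $c$ and $C$ are positive absolute constants.

For $H\succeq0$, let $L_d(H)$ be the span of eigenvectors belonging to its $d$ smallest eigenvalues. Then
$$\lambda_{d+1}(H)\,\mathcal R(L_d(H))\le \mathrm{tr}(H\Sigma),\qquad \lambda_{d+1}(H)\ge\frac1{d+1}\min_V\mathrm{tr}(V^\top HV),\tag{2.1}$$
where $V$ ranges over $p\times(d+1)$ matrices with orthonormal columns.

**Definition 1.** For $\Theta\succ0$ and $S\subset[p]$, let $M_S(\Theta)$ be the $p\times p$ matrix equal to $((\Theta^{-1})_{SS})^{-1}$ on $S\times S$ and to zero elsewhere.

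This Schur complement satisfies $x^\top M_S(\Theta)x=\min\{v^\top\Theta v: D_Sv=D_Sx\}$. Hence $M_S$ is monotone and positively homogeneous, and for $0\prec\Theta\preceq I$,
$$0\preceq M_S(\Theta)\preceq\Theta,\qquad M_S(\Theta)\preceq D_S\Theta D_S\preceq D_S.\tag{2.2}$$
Directly from the definition,
$$M_S(\Theta)\Theta^{-1}M_S(\Theta)=M_S(\Theta),\qquad \mathrm{tr}\big((\Theta^{-1}-I)M_S(\Theta)\big)=\mathrm{tr}\big(D_S-M_S(\Theta)\big).\tag{2.3}$$

We use the following standard results.

**Proposition 1.**

(a) *(Klein's inequality.) If $f$ is convex and $C^1$ on $(0,\infty)$ and $A,A'\succ0$, then $\mathrm{tr}f(A)-\mathrm{tr}f(A')\le\mathrm{tr}(f'(A)(A-A'))$.*

(b) *([7, Theorem II.13].) An $a\times b$ standard Gaussian matrix with $a\le b$ has $\sigma_a\ge\sqrt b-\sqrt a-t$ with probability at least $1-e^{-t^2/2}$.*

(c) *(Hanson–Wright inequality [18].) If $0\preceq A\preceq I$ and $w$ has independent uniform signs, then $\mathbb P(w^\top Aw\le\mathrm{tr}(A)/2)\le2e^{-c\,\mathrm{tr}(A)}$.*

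(d) *(Fano's inequality.) Let two random variables have mutual information $\mathcal I$. An event of probability at most $\rho<1$ under the product of their laws has probability at most $(\mathcal I+\log2)/\log(1/\rho)$ under their joint law.*

The Hellinger distance is defined by $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It bounds total variation, and $h^2$ is subadditive over products. The explicit Gaussian formulas give
$$h^2\big(N(a,v^2),N(a',v'^2)\big)\le2\,\frac{(a-a')^2+(v-v')^2}{v^2}.\tag{2.4}$$
Bounding the Kullback–Leibler divergence by its symmetrized version gives
$$\mathrm{KL}\big(N(0,A),N(0,A')\big)\le\tfrac12\|A^{-1}\|_\infty\|A'^{-1}\|_\infty\|A-A'\|_2^2.\tag{2.5}$$

## 3. Oracle inequalities

All results of this section hold under the following condition, which is weaker than the sub-gaussian assumption of [15].

**Assumption 1.** For a known $\kappa\ge1$ and all $u\in\mathbb R^p$, we have $\mathbb E\langle X,u\rangle^4\le\kappa(\mathbb E\langle X,u\rangle^2)^2$.

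Gaussian vectors satisfy it with $\kappa=3$. By spectral decomposition and the Cauchy–Schwarz inequality, it implies
$$\mathbb E\big[(X^\top AX)(X^\top A'X)\big]\le\kappa\,\mathrm{tr}(A\Sigma)\,\mathrm{tr}(A'\Sigma),\qquad A,A'\succeq0.\tag{3.1}$$

**Theorem 1.** *Let $S_1,\dots,S_n$ be fixed masks such that each variable is observed at least $\delta n$ times. Let $s\in(0,1)$ satisfy $k\le s^2\delta(d+1)$, and let $0<\varepsilon\le(1-s)/50$. There is a randomized polynomial-time estimator $\hat L$ with $\dim\hat L\le d$ such that, for every $\Sigma$,*
$$\mathbb E\,\mathcal R(\hat L)\le\frac{1}{(1-s-11\varepsilon)^2}\left[\mathcal R_k+3\,\mathrm{tr}(\Sigma)\exp\Big(-\frac{s\varepsilon^5\delta n}{8\kappa k}\Big)\right].$$

We now define the procedure. Put $\Pi=\frac1n\sum_iD_{S_i}$, so that $\Pi\succeq\delta I$, and put $\omega=\|\Pi\|_\infty$. Given $K\ge1$ and $0<\varepsilon\le1/50$, set
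$$\gamma=\frac\varepsilon K,\quad \alpha=\varepsilon\delta\gamma,\quad b=\frac\kappa\varepsilon,\quad T=\Big\lfloor\frac{\varepsilon n}{2b}\Big\rfloor,\quad T_0=\lfloor\varepsilon T\rfloor,\quad n_0=\frac{8\kappa K}{\varepsilon^5\delta}.$$
Suppose $n\ge n_0$. Start from $\Theta_0=I$, with the set of unused observations $\mathcal U_0=[n]$. For $t=0,\dots,T-1$, perform three steps.

1. Let $J_t$ be the set of variables $j$ with $\#\{i\notin\mathcal U_t:j\in S_i\}>\varepsilon n\Pi_{jj}$. Define
$$F_t(\Theta)=\frac1n\sum_{i\in\mathcal U_t}M_{S_i}(\Theta)+\omega M_{J_t}(\Theta),\qquad H_t=F_t(\Theta_t).$$

2. Form a batch $\mathcal N_t$ by selecting each $i\in\mathcal U_t$ independently with probability $b/n$, and let $\mathcal U_{t+1}=\mathcal U_t\setminus\mathcal N_t$. With $g_i=M_{S_i}(\Theta_t)Y_i$, put
$$G_t=\frac{\sum_{i\in\mathcal N_t}g_ig_i^\top}{\sum_{i\in\mathcal N_t}\langle g_i,Y_i\rangle}.$$
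If the denominator vanishes, so do all the $g_i$ in the batch, and we put $G_t=0$.

3. Compute
$$\tilde\Theta_{t+1}=(1-\alpha)\Theta_t+\gamma H_t-\varepsilon G_t.\tag{3.2}$$
Obtain $\Theta_{t+1}$ by replacing every eigenvalue of $\tilde\Theta_{t+1}$ that exceeds $1$ by $1$.

The output is
$$\hat H=\frac1T\sum_{t=T_0}^{T-1}H_t,\qquad \hat L=L_d(\hat H).$$

**Proposition 2.** *Let the masks be fixed with $\Pi\succeq\delta I$. Assume $n\ge n_0$ and $\theta:=(1+\varepsilon)k/K<1$. Then $\hat H\succeq0$, and almost surely there is $\Lambda\succeq0$ with*
$$\hat H\succeq(1-4\varepsilon)\Pi-\Lambda,\qquad \mathrm{tr}(\Lambda)\le(1+7\varepsilon)K.\tag{3.3}$$
*Moreover,*
$$\mathbb E\,\mathrm{tr}(\hat H\Sigma)\le\frac{\omega}{1-\theta}\Big[\mathcal R_k+3\,\mathrm{tr}(\Sigma)e^{-n/n_0}\Big].\tag{3.4}$$

**Remarks.**

1. The matrix $g_ig_i^\top-M_{S_i}(\Theta_t)$ is twice the Gaussian score of $Y_i$ with respect to the covariance matrix, evaluated at $\Theta_t^{-1}$. So (3.2) is a relative of the EM algorithm [8]. The normalization of $G_t$ follows an idea of Tyler [19], and log-determinant potentials are classical surrogates for rank [9]. The term $\omega M_{J_t}$ covers variables whose observations were used up too quickly. It removes the need for a union bound over $p$ variables.

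2. For fixed $s$ and $\varepsilon$, the remainder in Theorem 1 falls below the oracle term once $n\gtrsim\kappa k\delta^{-1}\log(3\,\mathrm{tr}(\Sigma)/\mathcal R_k)$. Inequality (1.1) requires $n\gtrsim k\delta^{-2}(\mathrm{tr}(\Sigma)/\mathcal R_k)^2$ for the same conclusion. The leading constant in Theorem 1 tends to $1$ as $s,\varepsilon\to0$.

3. Each iteration uses $O(n)$ matrix inversions and one eigendecomposition. No tuning parameter depends on $\Sigma$.

**Corollary 1.** *Let the masks be i.i.d. with $\mathbb P(j\in S_1)\ge\delta$ for every $j$. If $\delta(d+1)\ge(1+\eta)k$ with $\eta\in(0,1]$, there is a polynomial-time estimator with $\dim\hat L\le d$ and*
$$\mathbb E\,\mathcal R(\hat L)\le\frac C{\eta^2}\left[\mathcal R_k+\mathrm{tr}(\Sigma)\exp\Big(-\frac{c\eta^5\delta n}{\kappa k}\Big)\right].$$

We turn to smaller values of $d$. For i.i.d. masks, define
$$\beta=\min_{B\subset[p],\ |B|=d+1}\mathbb P(|S_1\cap B|>k).$$
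In the Bernoulli model, $\beta=\mathbb P(\mathrm{Bin}(d+1,\delta)>k)$. For example, $\beta=\delta^{k+1}$ when $d=k$.

**Theorem 2.** *Assume $\mathrm{rank}(\Sigma)\le k$.*

(i) *In the Bernoulli model with $d\le k/\delta$, there is a polynomial-time estimator computed from $\tilde\Sigma_n$, with $\dim\hat L\le d$, such that*
$$\mathbb E\,\mathcal R(\hat L)\le C\sqrt\kappa\,\mathrm{tr}(\Sigma)\frac{k}{\delta\sqrt{dn}}.$$

(ii) *For i.i.d. masks with any law, there is an estimator with $\dim\hat L\le d$ such that*
$$\mathbb E\,\mathcal R(\hat L)\le150\,p^{d+1}\,\mathrm{tr}(\Sigma)\exp\Big(-\frac{c\beta n}{\kappa d^7}\Big).$$

The estimator in (ii) enumerates all sets of $d+1$ variables, so it is not polynomial-time when $d$ grows.

## 4. Lower bounds

In this section the masks are i.i.d., $X\sim N(0,\Sigma)$, and
$$\mathcal M_n=\inf_{\hat L}\ \sup_{1\le\mathrm{rank}(\Sigma)\le k}\frac{\mathbb E\,\mathcal R(\hat L)}{\mathrm{tr}(\Sigma)}.$$
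The infimum is over all estimators with $\dim\hat L\le d$, possibly randomized. Since $\mathcal R_k=0$ on this class, the bounds below apply to the remainder of any oracle inequality, whatever its leading constant.

**Theorem 3.**

(i) *For each $\eta\in(0,1)$ there is $c_\eta>0$ with the following property. In the Bernoulli model, if $d\le(1-\eta)k/\delta$, $p\ge2d$ and $1\le n\le c_\eta e^{c_\eta k}$, then*
$$\mathcal M_n\ge c_\eta\Big(1\wedge\frac{k}{\delta\sqrt{dn}}\Big).$$

(ii) *For any law of the masks, if $n\beta\le1/2$, then $\mathcal M_n\ge c\,d^{-7}n^{-2}$.*

(iii) *For any law of the masks,*
$$\mathcal M_n\ge1-\frac dp-\frac{n\,\mathbb E|S_1|}{pk}.$$

Part (i), Theorem 2(i) and Corollary 1 together prove (1.2).

Part (ii) and Theorem 2(ii) show that, for every mechanism, exponential decay begins at $n=1/\beta$, up to a factor $\mathrm{poly}(d)\log p$.

In the Bernoulli model, part (iii) reads $\mathcal M_n\ge1-d/p-\delta n/k$. So when $d\le p/2$, no number of extra dimensions can reduce the sample size below the order $k/\delta$ attained in Corollary 1.

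**Corollary 2.** *The risk $\mathcal M_n$ decays exponentially in $n$ for every law of the masks with $\min_j\mathbb P(j\in S_1)\ge\delta$ if and only if $d\ge\lfloor k/\delta\rfloor$.*

Indeed, this condition is equivalent to $\delta(d+1)>k$, and then Corollary 1 applies. If it fails, let each mask reveal a uniformly chosen set of $k$ of the first $d+1$ variables, together with all the remaining variables. Each variable is seen with probability at least $k/(d+1)\ge\delta$. But $\beta=0$, so Theorem 3(ii) holds for all $n$.

We do not claim that the leading constant of Theorem 1, or the powers of $\varepsilon$ and $\eta$, are optimal. The same applies to the powers of $d$ in Theorems 2(ii) and 3(ii).

## 5. Proofs

### 5.1 Proof of Proposition 2

Suppose $0\prec\Theta_t\preceq I$. By (2.3), $g_i^\top\Theta_t^{-1}g_i=\langle g_i,Y_i\rangle$. Hence $\mathrm{tr}(\Theta_t^{-1}G_t)\le1$, and so $0\preceq G_t\preceq\Theta_t$. By (2.2), $0\preceq H_t\preceq2\Theta_t$. Since $\alpha,\gamma\le\varepsilon$,
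$$(1-2\varepsilon)\Theta_t\preceq\tilde\Theta_{t+1}\preceq(1+2\varepsilon)\Theta_t.\tag{5.1}$$
By induction, the procedure is well defined and $\hat H\succeq0$.

The definition of $J_t$ ensures that the diagonal matrix $\Pi_t:=F_t(I)$ satisfies
$$\Pi_t\succeq(1-\varepsilon)\Pi\succeq(1-\varepsilon)\delta I.$$
Put $\Lambda_t=\Pi_t-F_t(\Theta_{t+1})$. By (2.2), $\Lambda_t\succeq0$. By (5.1) and monotonicity,
$$\Pi_t-\Lambda_t=F_t(\Theta_{t+1})\preceq(1+2\varepsilon)H_t.\tag{5.2}$$

We prove one lemma for each of the two potentials.

**Lemma 1.** *Almost surely, $\frac1T\sum_{t<T}\mathrm{tr}(\Lambda_t)\le(1+7\varepsilon)K$.*

*Proof.* Let $f(x)=x-1-\log x$ for $x\le1$ and $f(x)=0$ for $x\ge1$. This function is nonnegative, convex and $C^1$. Put $\Gamma=\Theta_{t+1}^{-1}-I\succeq0$. Then $f(\tilde\Theta_{t+1})=f(\Theta_{t+1})$ and $f'(\tilde\Theta_{t+1})=-\Gamma$. Klein's inequality and (3.2) give
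$$\mathrm{tr}f(\Theta_{t+1})-\mathrm{tr}f(\Theta_t)\le\varepsilon\,\mathrm{tr}(\Gamma G_t)-\gamma\,\mathrm{tr}(\Gamma H_t)+\alpha\,\mathrm{tr}(\Gamma\Theta_t).\tag{5.3}$$

For the first term, $\Gamma\preceq\tilde\Theta_{t+1}^{-1}\preceq\Theta_t^{-1}/(1-2\varepsilon)$. Thus $\mathrm{tr}(\Gamma G_t)\le1/(1-2\varepsilon)$.

For the second term, (5.2) and (2.3) give
$$(1+2\varepsilon)\,\mathrm{tr}(\Gamma H_t)\ge\mathrm{tr}(\Gamma F_t(\Theta_{t+1}))=\mathrm{tr}(\Lambda_t).$$

For the third term, (5.1) gives
$$(1-2\varepsilon)\,\mathrm{tr}(\Gamma\Theta_t)\le\mathrm{tr}(\Gamma\tilde\Theta_{t+1})=\mathrm{tr}(I-\Theta_{t+1}).$$
The bound $M_S(\Theta)\preceq D_S\Theta D_S$ gives
$$\mathrm{tr}(\Lambda_t)\ge\mathrm{tr}\big(\Pi_t(I-\Theta_{t+1})\big)\ge(1-\varepsilon)\delta\,\mathrm{tr}(I-\Theta_{t+1}).$$

Recall that $\varepsilon=\gamma K$ and $\alpha=\varepsilon\delta\gamma$. The right side of (5.3) is therefore at most
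$$\frac\gamma{1-2\varepsilon}\left[K-\Big(\frac{1-2\varepsilon}{1+2\varepsilon}-\frac\varepsilon{1-\varepsilon}\Big)\mathrm{tr}(\Lambda_t)\right]\le\frac\gamma{1-2\varepsilon}\big[K-(1-6\varepsilon)\,\mathrm{tr}(\Lambda_t)\big].$$
Sum over $t$, using $\mathrm{tr}f(\Theta_0)=0\le\mathrm{tr}f(\Theta_T)$. The lemma follows because $(1-6\varepsilon)^{-1}\le1+7\varepsilon$. ∎

Let $\Sigma_k$ be the part of the spectral decomposition of $\Sigma$ carried by its $k$ largest eigenvalues. Then $\Sigma-\Sigma_k\succeq0$ has trace $\mathcal R_k$.

**Lemma 2.** *Put $u_t=\mathbb E\,\mathrm{tr}(\Theta_t\Sigma_k)$ and $\nu=\omega(\mathcal R_k+2\,\mathrm{tr}(\Sigma)e^{-n/n_0})$. For $t<T$,*
$$u_{t+1}\le(1-\alpha)u_t+\gamma\nu-\gamma(1-\theta)\,\mathbb E\,\mathrm{tr}(H_t\Sigma).$$

*Proof.* Write $\Sigma_k=UU^\top$ with $U$ of full column rank, and put $z_i=(U^\top U)^{-1}U^\top X_i$. Then $\mathbb E X_iz_i^\top=U$ and $\mathbb E|z_i|_2^2\le k$.

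Let $\mathbb E_t$ denote expectation given the earlier batches and the vectors in them. Under this conditioning, $\Theta_t$ and $H_t$ are fixed. The vectors $X_i$, $i\in\mathcal U_t$, are still independent copies of $X$, independent of $\mathcal N_t$.

Write $M_i=M_{S_i}(\Theta_t)$, so that $g_i=M_iX_i$. Put
$$\bar H=\frac1n\sum_{i\in\mathcal U_t}M_i\preceq\omega I,\qquad y=\sum_{i\in\mathcal N_t}X_i^\top M_iX_i.$$
For any real $a$, expanding $|U^\top g_i-ayz_i|_2^2\ge0$ shows that
$$\mathrm{tr}(G_t\Sigma_k)\ge2a\sum_{i\in\mathcal N_t}\langle U^\top g_i,z_i\rangle-a^2y\sum_{i\in\mathcal N_t}|z_i|_2^2.$$
Both sides vanish if $y=0$.

The first sum has conditional expectation $b\,\mathrm{tr}(\bar H\Sigma_k)$. In the second term we use (3.1) for equal indices and independence for distinct ones:
$$\mathbb E_t\Big[y\sum_{i\in\mathcal N_t}|z_i|_2^2\Big]\le(\kappa b+b^2)\,k\,\mathrm{tr}(\bar H\Sigma)=(1+\varepsilon)b^2k\,\mathrm{tr}(\bar H\Sigma).$$
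The choice $a=1/(bK)$ yields
$$\varepsilon\,\mathbb E_t\,\mathrm{tr}(G_t\Sigma_k)\ge\gamma\big[2\,\mathrm{tr}(\bar H\Sigma_k)-\theta\,\mathrm{tr}(\bar H\Sigma)\big].$$

We have $\Theta_{t+1}\preceq\tilde\Theta_{t+1}$ and $0\preceq H_t-\bar H\preceq\omega D_{J_t}$. Therefore
$$
\begin{aligned}
&\mathbb E_t\,\mathrm{tr}(\Theta_{t+1}\Sigma_k)-(1-\alpha)\,\mathrm{tr}(\Theta_t\Sigma_k)\\
&\qquad\le\gamma\big[\mathrm{tr}((H_t-\bar H)\Sigma_k)+\mathrm{tr}(\bar H(\Sigma-\Sigma_k))-(1-\theta)\,\mathrm{tr}(\bar H\Sigma)\big]\\
&\qquad\le\gamma\big[2\omega\,\mathrm{tr}(D_{J_t}\Sigma)+\omega\mathcal R_k-(1-\theta)\,\mathrm{tr}(H_t\Sigma)\big].
\end{aligned}
$$

The events $\{i\notin\mathcal U_t\}$, $i\in[n]$, are independent, and each has probability at most $Tb/n\le\varepsilon/2$. Chernoff's bound gives $\mathbb P(j\in J_t)\le e^{-\varepsilon\delta n/6}\le e^{-n/n_0}$ for every $j$. Taking expectations proves the lemma. ∎

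We can now prove the proposition. By (5.2), $H_t\succeq\frac{1-\varepsilon}{1+2\varepsilon}\Pi-\Lambda_t$. We also have $T-T_0\ge(1-\varepsilon)T$ and $(1-\varepsilon)^2/(1+2\varepsilon)\ge1-4\varepsilon$. So Lemma 1 gives (3.3) with $\Lambda=\frac1T\sum_{t<T}\Lambda_t$.

For (3.4), Lemma 2 first gives $u_{T_0}\le e^{-\alpha T_0}\mathrm{tr}(\Sigma)+\gamma\nu T_0$. Summing the inequality of Lemma 2 over $T_0\le t<T$ then gives
$$(1-\theta)\,\mathbb E\,\mathrm{tr}(\hat H\Sigma)\le\frac{u_{T_0}}{\gamma T}+\nu\,\frac{T-T_0}T\le\nu+\frac{e^{-\alpha T_0}}{\gamma T}\,\mathrm{tr}(\Sigma).$$
Since $n\ge n_0$, we have $T\ge\varepsilon^2n/(4\kappa)$ and $T_0\ge\varepsilon^3n/(8\kappa)$. Hence $\alpha T_0\ge n/n_0\ge1$, and $1/(\gamma T)\le\alpha/\gamma\le\omega$. This proves (3.4). ∎

### 5.2 Proof of Theorem 1 and Corollary 1

Replacing $\delta$ by $\lceil\delta n\rceil/n$ preserves the hypotheses and strengthens the conclusion. So we may assume that $\delta n$ is an integer. Keep only the first $\delta n$ observed values of each variable, so that $\Pi=\delta I$.

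Take $K=k/s$. If $n<n_0$, the claimed bound is at least $\mathrm{tr}(\Sigma)$ and any subspace will do. Otherwise run the procedure. By (2.1) and (3.3),
$$\lambda_{d+1}(\hat H)\ge(1-4\varepsilon)\delta-\frac{(1+7\varepsilon)k}{s(d+1)}\ge\delta(1-s-11\varepsilon).$$
Also $\omega=\delta$ and $1-\theta\ge1-s-\varepsilon$. Theorem 1 follows from (2.1) and (3.4).

For the corollary, put $\delta'=\delta(1+\eta)^{-1/2}$, and discard the variables observed fewer than $\delta'n$ times. By Chernoff's bound, their expected total variance is at most $\mathrm{tr}(\Sigma)e^{-c\eta^2\delta n}$.

If at most $d$ variables remain, output their coordinate subspace. Otherwise condition on the masks and apply Theorem 1 to the remaining subvector, with parameters $\delta'$, $s=(1+\eta)^{-1/4}$ and $\varepsilon=(1-s)/50$. Passing to a subvector preserves Assumption 1 and does not increase $\mathcal R_k$. Since $1-s\ge c\eta$, adding the two errors gives the claim. ∎

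### 5.3 Proof of Theorem 2

**Part (i).** Normalize $\mathrm{tr}(\Sigma)=1$ and put $\Delta=\tilde\Sigma_n-\Sigma$. Bounding the variance of each entry by means of (3.1) gives $\mathbb E\|\Delta\|_2^2\le\kappa/(\delta^2n)$.

Suppose first that $d<4k$. Let $\hat L$ and $L$ be spanned by the top $k$ eigenvectors of $\tilde\Sigma_n$ and $\Sigma$ respectively. Then
$$\mathcal R(\hat L)\le\mathrm{tr}((P_{\hat L}-P_L)\Delta)\le\sqrt{2k}\,\|\Delta\|_2,$$
which suffices.

Now suppose $d\ge4k$, and put $m=\lfloor d/2\rfloor$. Let $J$ index the $m$ largest diagonal entries of $\tilde\Sigma_n$. Let $\hat L$ be spanned by the coordinate vectors $e_j$, $j\in J$, and by the $m$ eigenvectors of $\tilde\Sigma_n$ whose eigenvalues are largest in absolute value. Write $P=P_{\hat L}^\perp$. By Weyl's inequality,
$$\|P\tilde\Sigma_n\|_\infty\le\sigma_{m+1}(\tilde\Sigma_n)\le\sigma_{m+1-k}(\Delta)\le2\|\Delta\|_2/\sqrt d.$$

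Let $Z=\{j:\Sigma_{jj}\le4/m\}$ and $Z'=[p]\setminus(Z\cup J)$. For every $x\in\mathbb R^p$,
$$|Px|_2^2=\langle Px,D_Zx\rangle+\langle Px,D_{Z'}x\rangle\le\langle Px,D_Zx\rangle+\tfrac12|Px|_2^2+\tfrac12|D_{Z'}x|_2^2.$$
Let $Q$ be the projection onto the range of $D_Z\Sigma$. It is deterministic, has rank at most $k$, is supported on $Z$, and satisfies $\Sigma D_Z=\Sigma Q$. Therefore
$$\mathcal R(\hat L)\le2\,\mathrm{tr}(P\Sigma Q)+\sum_{j\in Z'}\Sigma_{jj}\le\frac{4k}{\sqrt d}\|\Delta\|_2+2\sqrt k\,\|\Delta Q\|_2+\sum_{j\in Z'}\Sigma_{jj}.\tag{5.4}$$

We bound the second term of (5.4). Row $j$ of one summand of $\tilde\Sigma_n$ is $\delta^{-1}\mathbf 1\{j\in S\}X^{(j)}w^\top$, where $w^{(j)}=X^{(j)}$ and $w^{(l)}=\delta^{-1}\mathbf 1\{l\in S\}X^{(l)}$ for $l\ne j$. Given $X$, the vector $w$ is independent of $\mathbf 1\{j\in S\}$, and
$$\mathbb E\big[|Qw|_2^2\mid X\big]\le|X|_2^2+\delta^{-1}\sum_lQ_{ll}(X^{(l)})^2.$$
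Using (3.1), $\delta\le k/d$ and $m\ge d/3$, we get
$$\mathbb E\|\Delta Q\|_2^2\le\frac\kappa{\delta n}\Big(1+\frac{4k}{\delta m}\Big)\le\frac{13\kappa k}{\delta^2dn}.$$

For the last term, let $j\in Z'$. Then $\Sigma_{jj}>4/m$ and $(\tilde\Sigma_n)_{jj}\le\mathrm{tr}(\tilde\Sigma_n)/m$. So either $\mathrm{tr}(\tilde\Sigma_n)\ge2$ or $(\tilde\Sigma_n)_{jj}\le\Sigma_{jj}/2$. These two statistics have variances at most $\kappa/(\delta n)$ and $\kappa\Sigma_{jj}^2/(\delta n)$. By Chebyshev's inequality,
$$\mathbb P(j\in Z')\le1\wedge\frac{5\kappa}{\delta n}\le\frac{\sqrt{5\kappa}\,k}{\delta\sqrt{dn}}.$$
Taking expectations in (5.4) proves (i).

**Part (ii).** Condition on the masks, and fix a set $B$ with $|B|=d+1$. Keep the $n_B$ observations with $|S_i\cap B|>k$. Keep the variables of $B$ that are seen in at least a fraction $1/(2(d+1))$ of these observations. The frequency matrix $\Pi$ of the reduced data has trace at least $k+1/2$.

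Apply Proposition 2 to the reduced data with
$$\delta=\frac1{2(d+1)},\qquad K=k+\frac18,\qquad\varepsilon=\frac1{100k}.$$
For these values, $1-\theta\ge1/(10k)$ and $n_0\le C\kappa d^7$. Padding the output with zeros, we obtain $\hat H_B\succeq0$, supported on $B\times B$, with
$$\mathrm{tr}(\hat H_B)\ge(1-4\varepsilon)(k+\tfrac12)-(1+7\varepsilon)(k+\tfrac18)\ge\tfrac15$$
and
$$\mathbb E\big[\mathrm{tr}(\hat H_B\Sigma)\mid S_1,\dots,S_n\big]\le30k\,\mathrm{tr}(\Sigma)e^{-n_B/n_0}.$$
If $n_B<n_0$, take $\hat H_B=D_B$, which satisfies both bounds. The count $n_B$ is binomial with success probability at least $\beta$, so $\mathbb Ee^{-n_B/n_0}\le e^{-\beta n/(2n_0)}$.

Put $H=\sum_B\hat H_B$ and $\hat L=L_d(H)$. Let $V$ be as in (2.1), and let $V_B$ be its square submatrix with rows in $B$. The singular values of $V_B$ are at most $1$, so $V_BV_B^\top\succeq\det(V_B)^2I$. By the Cauchy–Binet formula,
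$$\mathrm{tr}(V^\top HV)\ge\frac15\sum_B\det(V_B)^2=\frac15.$$
Now (2.1) gives
$$\mathbb E\,\mathcal R(\hat L)\le150\,k(d+1)\binom p{d+1}\mathrm{tr}(\Sigma)\,e^{-\beta n/(2n_0)}.$$
Since $k(d+1)\binom p{d+1}\le p^{d+1}$, this proves (ii). ∎

### 5.4 Proof of Theorem 3

In each part we draw $\Sigma$ at random. The worst-case ratio of an estimator is at least its average risk divided by $\mathbb E\,\mathrm{tr}(\Sigma)$.

**Part (i).** Here $c_1,c_2,c_3,C_1$ are positive constants depending only on $\eta$. If $c_\eta$ is small, the condition $1\le c_\eta e^{c_\eta k}$ forces $k$ to be as large as we need.

Put $q=\lfloor(1+\eta/2)d\rfloor$ and $l=\lfloor\eta k/8\rfloor$. Then
$$\delta q\le(1-\eta/2)k,\qquad q-d\ge\eta d/4,\qquad l\ge\eta k/16.$$
Let $U$ be a $q\times(k-l)$ standard Gaussian matrix, and let $W$ be an independent $q\times l$ matrix of uniform signs. Pad both with zero rows, and set
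$$\Sigma=UU^\top+\tau WW^\top,\qquad\tau=a\Big(1\wedge\frac k{\delta\sqrt{dn}}\Big),$$
where $a\in(0,1)$ is chosen below. Then $\mathrm{rank}(\Sigma)\le k$ and $\mathbb E\,\mathrm{tr}(\Sigma)\le qk$.

Write $A_i=S_i\cap[q]$. By Bernstein's inequality, $|A_i|\le(1-\eta/4)k$ except with probability exponentially small in $k$. Proposition 1(b) then shows that $(UU^\top)_{A_iA_i}\succeq c_1kI$, except with probability $2e^{-c_2k}$. By a union bound and Markov's inequality, with probability at least $1/2$ this holds for all $i$ and also
$$\sum_i|A_i|(|A_i|-1)\le4n\delta^2q^2.$$
Fix $U$ and masks with these properties.

We next bound the mutual information $\mathcal I$ between $W$ and the data. It is at most the average divergence from the law of the data under $\Sigma$ to their law under $\bar\Sigma=UU^\top+\tau lD_{[q]}$. The difference $\Sigma-\bar\Sigma$ has zero diagonal, and its off-diagonal entries in $[q]\times[q]$ have second moment $\tau^2l$. By (2.5),
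$$\mathcal I\le\frac{\tau^2l}{2c_1^2k^2}\sum_i|A_i|(|A_i|-1)\le C_1a^2ld.$$

For a fixed $L$ with $\dim L\le d$, the $[q]\times[q]$ block of $P_L^\perp$ lies between $0$ and $I$ and has trace at least $q-d$. Proposition 1(c), applied to all the entries of $W$, gives
$$\mathbb P\big(\|P_L^\perp W\|_2^2\le l(q-d)/2\big)\le2e^{-c_3ld}.$$
Choose $a$ with $C_1a^2\le c_3/4$. For large $k$, Proposition 1(d) shows that $\|P_{\hat L}^\perp W\|_2^2>l(q-d)/2$ with conditional probability at least $1/2$.

The average risk is thus at least $\tau l(q-d)/8$. Dividing by $qk$ proves (i).

**Part (ii).** Let $B$ attain the minimum defining $\beta$. Let $U\in\mathbb R^{p\times k}$ have independent standard Gaussian rows $u_j$ for $j\in B$, and zero rows elsewhere. For $j\in B$, obtain $U^j$ by adding
$$t=\frac1{28nk(d+1)}$$
to the first entry of row $j$.

With probability at least $1/2$, every mask satisfies $|S_i\cap B|\le k$. Fix such masks. Given $U$, let $\mathbb P_0$ and $\mathbb P_j$ be the laws of the data when $X=Uz$ and $X=U^jz$ respectively, where $z\sim N(0,I_k)$. Put $h_j=h(\mathbb P_0,\mathbb P_j)$.

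Observation $i$ contributes to $h_j$ only if $j\in S_i$. In that case the other observed coordinates have the same law under both hypotheses. They are equivalent to $P_Nz$, where $N$ is the span of their rows, and $\dim N\le k-1$.

Given $P_Nz$, coordinate $j$ is Gaussian under $\mathbb P_0$ with standard deviation $v=|P_N^\perp u_j|_2$. Passing to $\mathbb P_j$ changes this standard deviation by at most $t$. It changes the conditional mean by a variable with second moment at most $t^2$. By (2.4), the contribution to $h_j^2$ is at most $4(1\wedge t^2/v^2)$.

Over the draw of $U$, the variable $v^2$ is chi-squared with at least one degree of freedom. The expected contribution is therefore at most
$$4\sqrt{2/\pi}\int_0^\infty\Big(1\wedge\frac{t^2}{x^2}\Big)dx\le7t.$$
There are at most $nk$ pairs $(i,j)$ with $j\in S_i\cap B$. Hence
$$\mathbb E\sum_{j\in B}h_j\le\sqrt{7(d+1)nkt}=\frac12.$$

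For a subspace $L$ with $\dim L\le d$, put $\pi_j(L)=|P_L^\perp e_j|_2^2\in[0,1]$. Then $\sum_{j\in B}\pi_j(L)\ge1$, and
$$\|P_L^\perp U\|_2^2+\|P_L^\perp U^j\|_2^2\ge t^2\pi_j(L)/2.$$
Integrate this against $\mathbb P_0\wedge\mathbb P_j$ and sum over $j$:
$$\sum_{j\in B}\Big(\mathbb E_0\|P_{\hat L}^\perp U\|_2^2+\mathbb E_j\|P_{\hat L}^\perp U^j\|_2^2\Big)\ge\frac{t^2}2\Big(1-\sum_{j\in B}h_j\Big).$$
Averaged over $U$ and all masks, the left side is at least $t^2/8$. The corresponding expected traces sum to at most $3k(d+1)^2$. Thus
$$\mathcal M_n\ge\frac{t^2}{24k(d+1)^2}\ge c\,d^{-7}n^{-2}.$$

**Part (iii).** Let $U\in\mathbb R^{p\times k}$ be standard Gaussian and $X_i=Uz_i$, with independent $z_i\sim N(0,I_k)$. Reveal $z_1,\dots,z_n$ to the estimator.

If variable $j$ is observed $n_j$ times, the data contain $n_j$ linear measurements of row $j$ of $U$. Given everything revealed, the rows of $U$ are therefore independent, and the covariance matrix of row $j$ has trace at least $k-n_j$. It follows that
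$$\mathbb E\|P_{\hat L}^\perp U\|_2^2\ge\mathbb E\sum_j(P_{\hat L}^\perp)_{jj}(k-n_j)\ge k(p-d)-n\,\mathbb E|S_1|.$$
Dividing by $\mathbb E\,\mathrm{tr}(UU^\top)=pk$ proves (iii). This counting argument parallels the classical lower bounds for matrix completion [3]. ∎
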